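# Tight Bounds for Compiling Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in probabilistic databases is often performed by compiling the lineage of a query into a representation such as an OBDD, a decision-DNNF or a *d*-DNNF. For non-hierarchical queries these representations are known to be exponentially large in the domain size $n$, but the known general lower bounds are the same for all such queries. We determine the true growth rate for every fixed *self-join-free* Boolean conjunctive query. We define an integer $w$, the *link width* of the query, which is computable in polynomial time and is 0 exactly for hierarchical queries. When $w\ge1$, the worst-case size over databases with domain size $n$ is $2^{\Theta(n^w)}$ for each of OBDDs, FBDDs, decision-DNNFs, AND-FBDDs and *d*-DNNFs. The bounds are unconditional. The lower bound, though not the upper bound, extends to minimized unions of conjunctive queries with self-joins.

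## 1 Introduction

The probability of a query on a tuple-independent database is the probability of a monotone DNF formula, the *lineage* of the query. DPLL-based model counters compute such probabilities by implicitly building decision-DNNFs [Huang and Darwiche, 2007], so the size of these representations limits their performance.

For self-join-free conjunctive queries, the border between easy and hard is well understood. Hierarchical queries have small OBDDs [Olteanu and Huang, 2008], and all others are #P-hard [Dalvi and Suciu, 2007]. Beame, Li, Roy and Suciu [Beame et al., 2013] showed that every non-hierarchical query needs decision-DNNFs of size $2^{\Omega(\sqrt n)}$, where $n$ is the domain size. They obtain this one bound both for $R(x)\wedge S(x,y)\wedge T(y)$ and for the triangle query. Yet the first query has OBDDs of size $2^{O(n)}$, while the obvious bound for the second is $2^{O(n^2)}$.

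In this paper we ask *how* exponential each query is. For self-join-free queries we give a complete answer. For a set $H$ of atoms, count the vertex-disjoint paths that can be found between every two of them, and subtract the number of variables common to all of them. Let $w$ be the maximum over $H$. If $w\ge1$, then the size is $2^{\Theta(n^w)}$. In particular the exponent is always an integer, and it is the same for all representations from OBDDs to *d*-DNNFs.

**Earlier Lower Bounds** The bound of [Beame et al., 2013] for $R(x)\wedge S(x,y)\wedge T(y)$ was raised to $2^{\Omega(n)}$ in [Beame et al., 2014]. The closest work to ours is [Mengel and Vinall-Smeeth, 2026], which proves a $2^{\Omega(n)}$ bound on *d*-DNNFs for every non-hierarchical self-join-free query. Our theorem shows that their bound is tight precisely when $w=1$, and replaces it by the optimal one in all other cases.

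A bound of $2^{\Omega(n^2)}$ is known for covering the triangle-*free* graphs by balanced rectangles [Jukna and Schnitger, 2002, Ďuriš et al., 2004]. It concerns one pattern, and it does not bound *d*-DNNFs for the presence of a triangle. For monotone CNFs of bounded arity and degree, DNNF size is exponential in treewidth [Amarilli et al., 2020]; see also [Razgon, 2014, Bova et al., 2014]. Lineages have unbounded degree, however, and their treewidth does not determine their size. The lineage of $R(x,y)\wedge S(z,u)$ has treewidth $n^2$ and an OBDD of constant width.

**Techniques** Our upper bound alternates two familiar steps. One splits the query at a small separator, as in tree decompositions. The other loops over a shared variable to save memory, as in loop fusion [Lam et al., 1999] and space-efficient query plans [Deeds et al., 2025]. Our main contribution is to show that these two steps are optimal: whenever they get stuck, a restriction of the lineage is the 2-DNF of a correspondingly large bounded-degree expander.

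We then need a *d*-DNNF lower bound for this 2-DNF. The discrepancy argument of [Mengel and Vinall-Smeeth, 2026] uses partitions that split 49% of the terms, whereas our expanders guarantee only a small constant fraction. We give an argument that works for any constant. It borrows from the pattern matrix method [Sherstov, 2011] the idea of letting one side of a partition select a Fourier coefficient of the other.

Section 2 defines link width, and Section 3 states the results. Section 4 proves the upper bound, and Sections 5 and 6 prove the lower bound. Section 7 treats self-joins, and Section 8 lists open problems.

## 2 Lineages and Link Width

**Representations.** An *FBDD* is a binary decision diagram that tests each variable at most once on every path. It is an *OBDD* if all paths follow one variable order. An *AND-FBDD* may also contain AND-nodes, and it is a *decision-DNNF* if the children of each AND-node mention disjoint sets of variables. A *DNNF* is an AND/OR circuit over literals with the same disjointness condition. It is a *d-DNNF* if the inputs of each OR gate are mutually exclusive [Darwiche and Marquis, 2002].

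Decision-DNNFs translate into *d*-DNNFs. An AND-FBDD for $\Phi$ translates into a DNNF for $\neg\Phi$, by exchanging the sinks and turning AND-nodes into OR gates. These translations, like the choice between counting nodes and edges, change sizes only polynomially, which does not affect our exponential bounds. A *restriction* fixes some variables to constants, and it does not increase size in any of these models.

**Lineages.** A Boolean conjunctive query $Q$ is an existentially quantified conjunction of atoms; we omit the quantifiers. Until Section 7, $Q$ is *self-join-free*: no relation name occurs twice. Constants and repeated variables within an atom can then be dropped without changing the lineage. We therefore treat an atom as a set of variables, possibly empty, while keeping different atoms distinct even if they have the same variables. Let $V$ be the set of all variables of $Q$.

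A *fact* $A(g)$ consists of an atom $A$ and a map $g:A\to[n]$, and we regard it as a Boolean variable. The lineage on the complete database is
$$\Phi_{Q,n}=\bigvee_{h:V\to[n]}\ \bigwedge_{A} A(h|_A).$$
The lineage on any database with domain $[n]$ is a restriction of $\Phi_{Q,n}$, so this is the worst case. The query is fixed, and constants in asymptotic notation may depend on it.

We write $Q-x$ for the query obtained by deleting the variable $x$ from all atoms. Then $\Phi_{Q-x,n}$ is a restriction of $\Phi_{Q,n}$: set to 0 the facts that give $x$ a value other than 1.

**Link Width.** The *primal graph* $G$ of $Q$ has vertex set $V$, with two variables adjacent if they share an atom. For atoms $A,B$, let $\kappa(A,B)$ be the maximum number of vertex-disjoint paths from $A$ to $B$ in $G$, where a single vertex of $A\cap B$ counts as a path. By Menger's theorem this is the minimum size of a *separator*, a set meeting every such path. Note that $\kappa(A,B)\le\kappa(A,A)=|A|$.

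**Definition 2.1.** *For a nonempty set $H$ of atoms let*
$$w(H)=\min_{A,B\in H}\kappa(A,B)-\Big|\bigcap_{A\in H}A\Big|.$$
*The* link width *of $Q$ is $w(Q)=\max_H w(H)$.*

A single atom has width 0, so $w(Q)\ge0$. We will use two elementary lemmas.

**Lemma 2.2.** *If every atom of $H$ contains $x$, then $w(H)$ is the same in $Q$ and in $Q-x$.*

*Proof.* A set separates $A,B\in H$ in $G$ iff it contains $x$ and its other elements separate $A-x$ from $B-x$ in $G-x$. So both terms of $w(H)$ drop by one. □

**Lemma 2.3.** *Let $A,B$ be atoms and $k=\kappa(A,B)$. There are sets $V_1\supseteq A$ and $V_2\supseteq B$, with union $V$ and intersection $S=\{s_1,\dots,s_k\}$ of size $k$, such that:*

*(a) Every atom is contained in $V_1$ or in $V_2$.*

*(b) For every atom $C\subseteq V_1$ with $\kappa(C,B)\ge k$ there are disjoint paths $P_{C,1},\dots,P_{C,k}$ inside $V_1$, where $P_{C,i}$ leads from $C$ to $s_i$, meets $C$ only in its first vertex, and meets $S$ only in its last. The same holds inside $V_2$ for atoms $C\subseteq V_2$ with $\kappa(C,A)\ge k$.*

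*Proof.* Let $S$ be a minimum separator. Let $V_1$ consist of $S$ and the components of $G-S$ that meet $A$, and let $V_2$ consist of $S$ and the other components. Atoms are cliques, which gives (a). For (b), take $k$ disjoint paths from $C$ to $B$. Each meets $S$, and hence each does so exactly once. End each path at that vertex, and then start it from its last vertex in $C$. □

## 3 Main Results

**Theorem 3.1.** *Let $Q$ be a self-join-free Boolean conjunctive query with $w=w(Q)\ge1$. The minimum sizes of an OBDD, an FBDD, a decision-DNNF, an AND-FBDD and a d-DNNF for $\Phi_{Q,n}$, and of a DNNF for $\neg\Phi_{Q,n}$, are all $2^{\Theta(n^w)}$.*

DNNFs for $\Phi_{Q,n}$ itself cannot be added to the list, since the lineage is a DNF of polynomial size.

The proof has three parts. Call a partition of an $N$-element set into two parts *balanced* if both have at least $N/3$ elements. A *$(\Delta,\alpha)$-expander* is a bipartite graph on $N$ vertices, of maximum degree at most $\Delta$, in which at least $\alpha N$ edges cross every balanced partition. For a graph $\Gamma$ let $\Psi_\Gamma=\bigvee_{uv\in E(\Gamma)}(u\wedge v)$, with vertices read as Boolean variables.

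**Lemma 3.2.** *If $Q$ is self-join-free and $w(Q)\le w$, then $\Phi_{Q,n}$ has an OBDD with $2^{O(n^w)}$ nodes per fact.*

**Lemma 3.3.** *If $Q$ is self-join-free and $w=w(Q)\ge1$, then there are constants $\Delta,\alpha>0$ such that, for all large $n$, some restriction of $\Phi_{Q,n}$ equals $\Psi_\Gamma$ for a $(\Delta,\alpha)$-expander $\Gamma$ with $\Theta(n^w)$ vertices.*

**Lemma 3.4.** *Fix $\Delta,\alpha>0$. If $\Gamma$ is a $(\Delta,\alpha)$-expander with $N$ vertices, then every d-DNNF for $\Psi_\Gamma$ and every DNNF for $\neg\Psi_\Gamma$ has size $2^{\Omega(N)}$.*

We prove these in Sections 4, 5 and 6. They imply Theorem 3.1, because an OBDD yields each of the listed representations, and each of those yields a *d*-DNNF for $\Phi_{Q,n}$ or a DNNF for its negation.

Although Definition 2.1 ranges over exponentially many sets, we also show in Section 4:

**Theorem 3.5.** *The link width $w(Q)$ can be computed in time polynomial in the size of $Q$.*

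We now describe some consequences.

**Hierarchical Queries** A query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

**Proposition 3.6.** *$w(Q)=0$ iff $Q$ is hierarchical. If every atom has at most two variables, then $w(Q)\le2$, with equality iff $G$ has a cycle.*

*Proof.* If $Q$ is not hierarchical, there are atoms $A,B$ and adjacent variables $x\in A\setminus B$ and $y\in B\setminus A$. The edge $xy$ and the vertices of $A\cap B$ are disjoint paths, so $w(\{A,B\})\ge1$.

Suppose $Q$ is hierarchical, and take any $H$. Deleting variables preserves the hierarchy, so by Lemma 2.2 we may assume $\bigcap H=\emptyset$. In each component of $G$, a variable with a maximal set of atoms occurs in all atoms that meet the component. Hence $H$ contains an empty atom or two atoms from different components, and $w(H)=0$.

Now let all atoms have at most two variables, so that $w(Q)\le2$. One atom for each edge of a cycle gives a set of width 2. Conversely, a set of width 2 contains two different edges of $G$ with $\kappa=2$, whereas in a forest one vertex separates any two different edges. □

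**Examples** Every positive integer occurs as an exponent, even among acyclic queries.

| Query | Size |
|---|---|
| $R(x,y)\wedge S(y,z)\wedge T(z,u)$ | $2^{\Theta(n)}$ |
| $R(x,y,z)\wedge S(x,y)\wedge T(y,z)$ | $2^{\Theta(n)}$ |
| any cycle or clique of binary atoms on at least 3 variables | $2^{\Theta(n^2)}$ |
| $R(u,x,y)\wedge S(u,y,z)\wedge T(u,z,x)$ | $2^{\Theta(n^2)}$ |
| one atom for each $k$-subset of $k+1$ variables, $k\ge2$ | $2^{\Theta(n^k)}$ |
| $R(\bar x)\wedge S(\bar x,\bar y)\wedge T(\bar y)$, for disjoint $k$-tuples $\bar x,\bar y$ | $2^{\Theta(n^k)}$ |

**Model Counters** Let $Q$ be as in Theorem 3.1. Any algorithm whose trace is a *d*-DNNF for $\Phi_{Q,n}$, or for the CNF $\neg\Phi_{Q,n}$, takes time $2^{\Omega(n^w)}$. The OBDD of Section 4 can be built in time $2^{O(n^w)}$. Thus, on these formulas, dynamic variable ordering, component decomposition and general deterministic disjunction together save at most a polynomial, of degree depending on $Q$, over one static variable order.

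## 4 Queries to OBDDs

A *scan with $b$ bits* is a deterministic procedure that reads every fact once, in an order fixed in advance, and carries at most $b$ bits from one read to the next. It knows its position in the order for free. A scan that decides $Q$ is an OBDD with at most $2^b$ nodes per fact.

For $F\subseteq V$, let $Q[F]$ be the table of all maps $h|_F$ such that $h:V\to[n]$ satisfies every atom in the input. Lemma 3.2 is the case $F=\emptyset$ of the following.

**Lemma 4.1.** *Let $w(Q)\le w$, and let $F$ be a set of at most $w$ variables contained in some atom. Then $Q[F]$ can be computed by a scan with $O(n^w)$ bits.*

*Proof.* We use induction on $|V|$. Call an atom *large* if it has more than $w$ variables, and *small* otherwise. In any query, a set $H$ with $w(H)>w$ consists of large atoms, since $w(H)\le|A|$ for $A\in H$.

If $Q$ has no large atom, we store all facts. This covers the base case. Otherwise there are two cases.

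**Case 1:** *Some large atoms $A,B$ have $\kappa(A,B)\le w$.* Take $V_1,V_2,S$ from Lemma 2.3. Distribute the atoms between two queries $Q_1,Q_2$ so that those of $Q_i$ lie in $V_i$, and add to each query a new atom with variable set $S$. The new atoms are small. Neither $A$ nor $B$ fits in $S$, so both queries have fewer variables than $Q$.

We claim that $w(Q_1)\le w$; the argument for $Q_2$ is symmetric. Suppose that $H$ has width greater than $w$ in $Q_1$. Its atoms are large, so they are atoms of $Q$. Take $C,D\in H$ and a family of disjoint paths from $C$ to $D$ in the primal graph of $Q_1$. Any edge of these paths that is missing from $G$ has both ends in $S$.

For each path that meets $S$ more than once, let $s_a$ and $s_b$ be its first and last vertices in $S$. Replace the part between them by the reverse of $P_{B,a}$, an edge inside $B$, and $P_{B,b}$. This detour meets $V_1$ only in $s_a$ and $s_b$, and different paths use different indices. We obtain equally many disjoint paths in $G$. So $H$ has width greater than $w$ in $Q$, a contradiction.

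By symmetry, assume that an atom containing $F$ went to $Q_1$. Run the scan for $Q_2[S]$, answering all reads of its new atom by 1, and store the resulting table of at most $n^w$ bits. Then run the scan for $Q_1[F]$, answering reads of its new atom from the table. Since $V_1\cap V_2=S$, the result is $Q[F]$.

**Case 2:** *All large atoms $A,B$ have $\kappa(A,B)>w$.* The set of all large atoms has width at most $w$, so these atoms have a common variable $x$. We have $w(Q-x)\le w$. Indeed, a set of greater width in $Q-x$ would come from large atoms of $Q$, and by Lemma 2.2 it would have the same width in $Q$.

Read and store all facts of the small atoms of $Q$. For $a=1,\dots,n$, run the scan for $(Q-x)[F-x]$ on the instance obtained by substituting $a$ for $x$, taking stored facts from memory. Add its result to the output table, with $x=a$ if $x\in F$, and reuse the working space in the next round. Every large atom contains $x$, so each of its facts is read in exactly one round.

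In both cases the order of reads is independent of the input, and the memory is $O(n^w)$. □

Each step of these scans takes polynomial time, so for $w\ge1$ the OBDD can be built in time $2^{O(n^w)}$.

*Proof of Theorem 3.5.* To test whether $w(Q)\le w$, follow the recursion above, ignoring $F$. Reject if Case 2 is reached and the large atoms have no common variable. If $w(Q)\le w$, we have shown that this never happens. If it never happens, the construction gives OBDDs of size $n^{O(1)}2^{O(n^w)}$, and Lemmas 3.3 and 3.4 imply $w(Q)\le w$.

The recursion has depth at most $|V|$. Large atoms are never created or duplicated, so at each depth the number of calls with a large atom is at most the number of atoms of $Q$. Only these calls recurse, and each needs polynomially many minimum vertex cut computations. □

## 5 Embedding an Expander

In this section we prove Lemma 3.3.

### 5.1 Main Ideas

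We use the standard fact that there are constants $d,\lambda>0$ such that, for all large $m$, some graph $\Lambda$ on $[m]$ has maximum degree at most $d$ and second smallest Laplacian eigenvalue at least $\lambda$ (see [Hoory et al., 2006]). Write $a\sim a'$ if $a=a'$ or $aa'$ is an edge of $\Lambda$.

Consider the triangle $R(x,y)\wedge S(y,z)\wedge T(z,x)$. Merely deleting facts cannot leave a lineage of bounded degree on $\Omega(n^2)$ facts, by the triangle removal lemma [Ruzsa and Szemerédi, 1978]. We must also fix facts to 1.

Let $z$ range over two copies of $[m]$. On the first copy fix $T$ to be the relation $\sim$, and on the second fix $S$ to be $\sim$. Marking the second copy with a bar, the lineage becomes
$$\bigvee_{a\sim a',\ b}R(a,b)\,S(b,a')\ \vee\ \bigvee_{a,\ b\sim b'}R(a,b)\,T(\overline{b'},a).$$
This is a graph with three layers, each a copy of $[m]^2$. One link between layers moves the first coordinate and the other moves the second, so together they expand.

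In general the $w$ coordinates will travel along $w$ disjoint paths of $G$. Since the atoms we use have no common variable, every coordinate can move in some link. The difficulty is to prevent facts from different links from combining into unwanted terms.

### 5.2 The Construction

**The atoms.** Choose an inclusion-minimal set $H$ with $w(H)=w$. Then $|H|\ge2$. For every $A\in H$ there is a variable $v_A$ that lies in all the other atoms of $H$ but not in $A$. Otherwise removing $A$ would preserve $\bigcap H$ and could not decrease the width.

Delete the variables of $\bigcap H$ from the query. This is a restriction, it keeps every $v_A$, and by Lemma 2.2 it preserves $w(H)$. So we may assume
$$\bigcap H=\emptyset,\qquad \min_{A,B\in H}\kappa(A,B)=w.$$

The minimum is attained by two distinct atoms $A,B$; apply Lemma 2.3 to them. Label each atom of $H$ either *left* or *right*, so that left atoms lie in $V_1$, right atoms lie in $V_2$, $A$ is left and $B$ is right. For each $C\in H$ fix the paths $P_{C,1},\dots,P_{C,w}$ on its side, and let $u_{C,i}\in C$ be the first vertex of $P_{C,i}$.

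Fix a sequence $C_0,\dots,C_L$ of atoms of $H$ that alternates between left and right and includes every atom of $H$. Repetitions are allowed, but if $|H|=2$ we take $L=1$.

For $j\in[L]$ and $i\in[w]$, let $W_{j,i}$ be $P_{C_{j-1},i}$ followed by the reverse of $P_{C_j,i}$. For fixed $j$ these $w$ paths are disjoint. Each meets $C_{j-1}$ only in its first vertex and $C_j$ only in its last. Let
$$I_j=\{i: s_i\notin C_{j-1}\cap C_j\}.$$
Then $W_{j,i}$ has an edge iff $i\in I_j$. Since $\bigcap H=\emptyset$, every $i\in[w]$ lies in some $I_j$.

**The graph.** Let $m=\lfloor n/L\rfloor$. The vertices of $\Gamma$ are the pairs $(j,t)$ with $0\le j\le L$ and $t\in[m]^w$. For $j\in[L]$, *link $j$* consists of the edges between $(j-1,t)$ and $(j,t')$ such that
$$t_i\sim t'_i\ \text{ for } i\in I_j,\qquad t_i=t'_i\ \text{ for } i\notin I_j.$$
The graph is bipartite, has $\Theta(n^w)$ vertices, and has degree at most $\Delta=2(d+1)^w$.

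**The restriction.** Identify $\{0,\dots,L-1\}\times[m]$ with a subset of $[n]$, and call the two components of an element its *color* and its *value*. Define
$$\chi_j(v)=|\{k:1\le k<j,\ v\notin C_k\}|.$$
Then $\chi_j$ and $\chi_{j+1}$ agree on $C_j$, and
$$\chi_\ell(v)\ne\chi_{\ell'}(v)\quad\text{whenever } 1\le\ell\le j<\ell'\le L\text{ and } v\notin C_j. \tag{1}$$

For an edge $e$ between $(j-1,t)$ and $(j,t')$, define $h_e:V\to[n]$ as follows. Every variable $v$ gets color $\chi_j(v)$. The first vertex of $W_{j,i}$ gets value $t_i$, and its other vertices get value $t'_i$. All remaining variables get value 1. A fact *belongs to link $j$* if it equals $C(h_e|_C)$ for some atom $C$ of the query and some edge $e$ of link $j$.

Let $\tau(j,t)$ be the fact of the atom $C_j$ that has colors $\chi_j$, gives $u_{C_j,i}$ the value $t_i$ for each $i$, and gives the other variables value 1. For $e$ as above, $h_e$ maps $C_{j-1}$ to $\tau(j-1,t)$ and $C_j$ to $\tau(j,t')$.

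The restriction leaves the facts $\tau(j,t)$ unset. Every other fact is set to 1 if it belongs to some link, and to 0 otherwise.

### 5.3 Proof of Lemma 3.3

The lemma follows from the next three statements.

**Lemma 5.1.** *The facts $\tau(j,t)$ are distinct. For every edge $e$ of $\Gamma$, the term of $h_e$ restricts to the conjunction of the two facts at the ends of $e$.*

**Lemma 5.2.** *Every term of the lineage that is not set to 0 contains the two facts at the ends of some edge of $\Gamma$.*

**Lemma 5.3.** *Every balanced partition of $\Gamma$ is crossed by $\Omega(m^w)$ edges.*

The first two show that the restricted function is $\Psi_\Gamma$, and the third shows that $\Gamma$ is an expander.

*Proof of Lemma 5.1.* The fact $\tau(j,t)$ belongs to those of the links $j$ and $j+1$ that exist. It belongs to no later link, by (1) applied to $v_{C_{j+1}}\in C_j\setminus C_{j+1}$. It belongs to no earlier link, by (1) applied to $v_{C_{j-1}}\in C_j\setminus C_{j-1}$.

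Different layers with the same atom are at least two apart, so they have no link in common and their facts differ. Within a layer, the fact determines $t$.

If $e$ lies in link $j$, then all facts in the term of $h_e$ belong to link $j$. None is set to 0, and the unset ones come from layers $j-1$ and $j$. The term has one fact per atom, so these are exactly the two ends of $e$. □

*Proof of Lemma 5.2.* Suppose the term of $h:V\to[n]$ survives. For every atom $A$, choose a link $\ell(A)\in[L]$ to which $A(h|_A)$ belongs. By (1), for $0\le j\le L$,
$$\text{if $A,A'$ share a variable outside $C_j$, then }\ \ell(A)\le j\iff \ell(A')\le j. \tag{2}$$

All atoms of $H\setminus\{C_j\}$ contain $v_{C_j}$. So either they all have $\ell\le j$, and we say that $j$ *points down*, or they all have $\ell>j$, and $j$ *points up*. The index 0 points up and $L$ points down. Choose $j$ such that $j-1$ points up and $j$ points down, and put $C=C_{j-1}$ and $D=C_j$. Then $\ell(C)\le j\le\ell(D)$.

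We claim that $\ell(D)\le j+1$. This is clear if $j=L$. Otherwise $L\ge2$, so $|H|\ge3$, and there is an atom in $H\setminus\{C_j,C_{j+1}\}$. It has $\ell\le j$, because $j$ points down. Hence $j+1$ points down too, and the claim follows from $D\neq C_{j+1}$. Symmetrically, $\ell(C)\ge j-1$.

Thus $\ell(C)\in\{j-1,j\}$ and $\ell(D)\in\{j,j+1\}$. It follows that
$$C(h|_C)=\tau(j-1,t),\qquad D(h|_D)=\tau(j,t')$$
for some $t,t'$. It remains to show that these two vertices are adjacent.

If $i\notin I_j$, then $t_i$ and $t'_i$ both equal the value of $h(s_i)$.

If $i\in I_j$, write $W_{j,i}=z_0z_1\cdots z_r$ with $r\ge1$, and choose atoms $A_1,\dots,A_r$ with $z_{k-1},z_k\in A_k$. Consecutive members of $A_1,\dots,A_r,D$ share a variable outside $C$, so (2) for the index $j-1$ gives $\ell(A_k)\ge j$ for all $k$. Consecutive members of $C,A_1,\dots,A_r$ share a variable outside $D$, so (2) for the index $j$ gives $\ell(A_k)\le j$.

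Therefore, on each $A_k$, the map $h$ agrees with $h_e$ for some edge $e$ of link $j$. So the values of $z_0$ and $z_1$ are related by $\sim$, and the values of $z_1,\dots,z_r$ are equal. The value of $z_0$ is $t_i$ and that of $z_r$ is $t'_i$. Hence $t_i\sim t'_i$. □

*Proof of Lemma 5.3.* Let $M=m^w$. Let $U$ be one part of a balanced partition with $c$ crossing edges, and put $U_j=\{t:(j,t)\in U\}$. The paths $(0,t),(1,t),\dots,(L,t)$ are disjoint, so $U_j$ and $U_0$ differ in at most $c$ elements. The average of the $|U_j|$ lies between $M/3$ and $2M/3$. So either $c>M/6$ and we are done, or $M/6\le|U_0|\le5M/6$.

Consider the Cartesian power of $\Lambda$ on $[m]^w$, whose edges change one coordinate along an edge of $\Lambda$. Its Laplacian eigenvalues are sums of $w$ Laplacian eigenvalues of $\Lambda$, so the second smallest is at least $\lambda$. The number of its edges leaving $U_0$ is therefore at least
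$$\lambda|U_0|(M-|U_0|)/M\ \ge\ 5\lambda M/36.$$

For each such edge $tt'$, changing coordinate $i$, choose $j$ with $i\in I_j$. The walk
$$(0,t),\dots,(j-1,t),(j,t'),(j-1,t'),\dots,(0,t')$$
in $\Gamma$ contains a crossing edge. Every vertex of this walk has second component $t$ or $t'$, and the Cartesian power has degree at most $wd$. So an edge of $\Gamma$ lies on at most $wd$ of these walks, and $c\ge5\lambda M/(36wd)$. □

## 6 Lower Bounds for Expanders

We now prove Lemma 3.4. A *balanced rectangle* is a product $a\cdot b$ of two 0/1-valued functions defined on the two parts of a balanced partition of the variables.

**Theorem 6.1.** *[Bova et al., 2016] A function with a DNNF of size $s$ is the disjunction of at most $s$ balanced rectangles, each with its own partition. If the DNNF is a d-DNNF, the rectangles can be chosen mutually exclusive.*

Let $X,Y$ be the sides of the bipartite graph $\Gamma$, and let $\beta=\alpha/(8\Delta^2)$. The parts of any balanced partition can be named $U,U'$ so that at least $\alpha N/2$ edges join $X\cap U$ to $Y\cap U'$. From these edges we greedily select a matching that is induced in $\Gamma$. Each selection rules out at most $2\Delta^2$ edges, so we obtain
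$$\text{an induced matching } x_1y_1,\dots,x_ry_r\ \text{ with } r\ge2\beta N,\ \ x_k\in X\cap U,\ \ y_k\in Y\cap U'. \tag{3}$$
For $K\subseteq Y$, let $\Gamma(K)\subseteq X$ be its set of neighbors.

*Proof of Lemma 3.4 for d-DNNFs.* Let $g=1-\Psi_\Gamma$. The constant 1 is a balanced rectangle, so a *d*-DNNF of size less than $s$ gives
$$g=\sum_{i}\pm\, a_ib_i$$
with at most $s$ summands. Here $a_i$ depends on $U_i$ and $b_i$ on $U'_i$, with the parts named as in (3).

For a function $f$ and a set $K\subseteq Y$, let $f^K$ be the function of $X$ obtained by setting the variables of $K$ to 1 and the rest of $Y$ to 0. Its Fourier coefficients are
$$\widehat{f^K}(T)=\mathbb E\big[f^K\cdot(-1)^{\sum_{x\in T}x}\big],\qquad T\subseteq X,$$
under the uniform distribution. Since $g^K=\prod_{x\in\Gamma(K)}(1-x)$, we have
$$\widehat{g^K}(\Gamma(K))=2^{-|\Gamma(K)|}\ge2^{-\Delta|K|}.$$
The coefficient of $a_i^Kb_i^K$ at $T$ is $\widehat{a_i^K}(T\cap U_i)\,\widehat{b_i^K}(T\cap U_i')$, and the second factor has absolute value at most 1. Hence, for every $K$,
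$$\sum_i\Big|\widehat{a_i^K}(\Gamma(K)\cap U_i)\Big|\ \ge\ 2^{-\Delta|K|}. \tag{4}$$

Fix a constant $p\in(0,1)$ with $2\Delta p\le\beta$ and $p^{\beta/2}\le2^{-4\Delta-1}$. Put each element of $Y$ into $K$ independently with probability $p$. Let $\theta=2^{-2\Delta pN}/s$, and let $E_i$ be the event that
$$|K|\le2pN\quad\text{and}\quad\Big|\widehat{a_i^K}(\Gamma(K)\cap U_i)\Big|\ge\theta.$$
By Markov's inequality, $|K|\le2pN$ with probability at least $1/2$. In that case (4) shows that some $E_i$ occurs. So $\sum_i\Pr[E_i]\ge1/2$.

CLAIM: $\Pr[E_i]\le e^{-p\beta N/8}+s^22^{-pN}$ for every $i$.

The claim gives $1/2\le s\,e^{-p\beta N/8}+s^32^{-pN}$, and so $s=2^{\Omega(N)}$.

To prove the claim, take the matching (3) for the $i$-th partition. First reveal $K_0=K\setminus\{y_1,\dots,y_r\}$. If $|K_0|>2pN$, then $E_i$ fails. Otherwise $|\Gamma(K_0)|\le2\Delta pN\le\beta N$, so the set $J=\{y_k:x_k\notin\Gamma(K_0)\}$ has at least $\beta N$ elements. Now reveal all of $K\setminus J$. Conditionally, $K'=K\cap J$ still contains each element of $J$ independently with probability $p$.

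The function $a_i^K$ does not depend on $K'$, because $J\subseteq U'_i$. Since the matching is induced, for $y_k\in J$ we have $x_k\in\Gamma(K)$ iff $y_k\in K'$. So different values of $K'$ select different Fourier coefficients of one fixed 0/1-valued function. By Parseval's identity, at most $\theta^{-2}=s^22^{4\Delta pN}$ values of $K'$ make $E_i$ occur.

By the Chernoff bound, $\Pr[|K'|\le p\beta N/2]\le e^{-p\beta N/8}$. Any single value of $K'$ with more elements has probability at most $p^{p\beta N/2}\le2^{-(4\Delta+1)pN}$. Adding the two contributions proves the claim. □

The second half of Lemma 3.4 is known [Bova et al., 2014, Amarilli et al., 2020]. We include a short proof for our notion of expansion.

*Proof of Lemma 3.4 for DNNFs.* Choose $K\subseteq Y$ uniformly, and set to 1 exactly the variables in $K\cup(X\setminus\Gamma(K))$. This assignment always satisfies $\neg\Psi_\Gamma$. Each variable is 1 with probability at least $2^{-\Delta}$, and variables at pairwise distance at least 3 in $\Gamma$ are mutually independent.

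Consider a balanced rectangle that implies $\neg\Psi_\Gamma$. For each edge of (3), one endpoint is 0 throughout the rectangle; otherwise two of its assignments could be combined to satisfy that edge. Among these endpoints we can choose at least $2\beta N/(\Delta^2+1)$ at pairwise distance at least 3. So the rectangle has probability at most $(1-2^{-\Delta})^{2\beta N/(\Delta^2+1)}$, and Theorem 6.1 gives the bound. □

## 7 Queries with Self-Joins

Let $Q$ now be a union of Boolean conjunctive queries, possibly with self-joins. Let $\Phi_{Q,n}$ be its lineage on the complete database over $n$ elements, including the constants of $Q$. As in [Beame et al., 2013], we assume that $Q$ is *minimized*: there is no homomorphism between different disjuncts, and every endomorphism of a disjunct is an automorphism. For a disjunct $q$, let $q'$ be the self-join-free query obtained by giving each atom its own relation name.

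**Theorem 7.1.** *If a minimized union of conjunctive queries $Q$ has a disjunct $q$ with $w(q')=w\ge1$, then all the representations in Theorem 3.1 have size $2^{\Omega(n^w)}$.*

*Proof.* We use the standard device of tagging domain elements with variables. Let $V$ be the variables of $q$, and place $V\times[m]$ in the domain, disjoint from the constants, with $m=\Omega(n)$. To each fact $A(g)$ of $q'$ over $[m]$ associate the fact obtained from the corresponding atom of $q$ by replacing every variable $v$ with $(v,g(v))$. This association is injective. Set all other facts to 0.

Every term of $\Phi_{q',m}$ survives. Conversely, let $h$ map some disjunct into the remaining facts. Composing $h$ with the map $(v,a)\mapsto v$, which fixes constants, gives a homomorphism $\sigma$ into $q$. So the disjunct is $q$ and $\sigma$ is an automorphism. Then $h\circ\sigma^{-1}$ uses the same facts as $h$ and sends each $v$ into $\{v\}\times[m]$, so these facts form a term of $\Phi_{q',m}$. Hence the restriction is $\Phi_{q',m}$, and Theorem 3.1 applies. □

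The upper bound does not extend: some unions of hierarchical queries need FBDDs of size $2^{\Omega(n)}$ [Beame et al., 2014]. For graph databases, however, we can say exactly when the *d*-DNNF exponent is 2.

**Corollary 7.2.** *Let $Q$ be a minimized union of conjunctive queries over relations of arity at most 2. If the primal graph of some disjunct has a cycle, then all the representations in Theorem 3.1 have minimum size $2^{\Theta(n^2)}$. Otherwise $\Phi_{Q,n}$ has a d-DNNF of size $2^{O(n)}$.*

*Proof.* There are $O(n^2)$ facts, so the first statement follows from Proposition 3.6 and Theorem 7.1.

For the second, rename the variables of the disjuncts apart and root every tree of their primal graphs. Define sets $T_v\subseteq[n]$ from the leaves up. Put $a\in T_v$ iff all atoms whose only variable is $v$ hold at $v=a$, and for each child $u$ of $v$ there is a witness $b\in T_u$ such that all atoms on $\{u,v\}$ hold at $v=a$, $u=b$. A disjunct is true iff its variable-free atoms hold and $T_v\ne\emptyset$ for each of its roots $v$.

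There are $2^{O(n)}$ candidates for the family $(T_v)$, and on each input exactly one satisfies the defining equivalences. A scan with $O(n)$ bits can check a fixed candidate. It first stores the $O(n)$ facts that match an atom with at most one variable. It then visits each set $\{a,b\}$, allowing $a=b$, reads the remaining facts on exactly these elements, and records which pairs $(u,a)$ have found a witness. It accepts iff the candidate is correct and some disjunct is true.

The resulting OBDDs are mutually exclusive, so their disjunction is a *d*-DNNF of size $2^{O(n)}$. □

For example, [Beame et al., 2013] gives a decision-DNNF lower bound of $2^{\Omega(\sqrt n)}$ for the triangle of friends $F(x,y)\wedge F(y,z)\wedge F(z,x)$. By Corollary 7.2 its size is $2^{\Theta(n^2)}$, even for *d*-DNNFs.

## 8 Conclusions and Open Problems

For self-join-free conjunctive queries, being hierarchical is the bottom level of an infinite scale. The link width places each query on this scale. When it is positive, it determines the logarithm of the worst-case compiled size up to a constant factor, for every representation from OBDDs to *d*-DNNFs.

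Several questions remain. What is the exponent for an arbitrary union of conjunctive queries, where the answer depends on the representation, and is it still an integer? Does the bound $2^{\Omega(n^w)}$ hold for deterministic decomposable circuits with internal negation? Finally, our lower bounds concern representations only. Can an algorithm that does not compile the lineage compute the probability of some self-join-free query of link width $w\ge2$ with $2^{o(n^w)}$ arithmetic operations?
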